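# Bellman Residual Descent for Control Is Implicitly Pessimistic: Path, Tracking, and Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on the squared control Bellman residual is slow at long horizons. Existing theory describes its stationary points, but not the policy it holds along the way. We identify this policy for tabular and Bellman-complete linear models. Suppose that the initial Q-function is low on average and that its mean moves slowly, as it does automatically in unichain tabular problems with discount factor near one. When the residual norm equals $r$, the current policy then nearly maximizes the return minus $r$ times its coverage coefficient. Thus unpenalized descent follows the regularization path of pessimistic offline reinforcement learning. The bounds are explicit and uniform in time. They cover the gradient flow for hard and soft maxima, and constant-step descent for the soft maximum. For high initial values the guarantee fails, and the corresponding path is NP-hard to compute.

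## 1 Introduction

Lee and Yang [1] study the control Bellman residual (CBR) and its soft version (SCBR),

$$f(\theta)=\tfrac12\|F_\lambda Q_\theta-Q_\theta\|^2,$$

where $F_0=T$ is the control Bellman operator and $F_\lambda$ is its softening at temperature $\lambda>0$. They show that each tabular objective has a single stationary point, the solution of its Bellman equation. Approaching this point can take time of order $(1-\gamma)^{-2}$. This raises a question about the rest of the trajectory: *which policy has residual descent computed when it is stopped?*

We show that this policy solves an optimization problem of its own. Let $J(\pi)$ be the normalized return. Let $C(\pi)$ be the coverage coefficient of $\pi$ under the weights defining the residual norm. At time $t$, write $r_t$ for the residual norm, $g_t$ for the normalized mean of the Q-function, and $\beta_t$ for the policy appearing in the gradient. After a burn-in, at all but an $O(\varepsilon)$ fraction of times,

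$$J(\beta_t)-(1-\varepsilon)\,r_t\,C(\beta_t)\ \ge\ g_t\ \ge\ \max_\pi\{J(\pi)-r_t\,C(\pi)\}.\tag{1}$$

Here $\varepsilon$ is a ratio of two time scales. It is $O((1-\gamma)^2)$ for unmodified tabular descent on a unichain problem. At any fixed $\gamma$, it can be made arbitrarily small by scaling down the constant feature.

The right side of (1) is the lower confidence bound that pessimistic algorithms are designed to maximize. Residual descent maximizes it without a penalty, a confidence set, or an actor. The training residual is the confidence radius, and the mean Q-value is the bound itself. Early stopping therefore gives a guarantee under single-policy coverage.

## 2 Related work

Baird [2] introduced residual gradient methods. Lee and Yang [1] derive the subdifferential of the control objective, characterize its stationary points, and bound the policy error by the residual. Wang and Ueda [3] observe that residual updates nearly conserve the sum of the Q-values. They describe heuristically how high and low initializations behave differently, and leave a rigorous analysis open. Xie and Jiang [4] bound the loss of a greedy policy by the residual and the coverage of both the comparator and the greedy policy.

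Zanette et al. [5] and Xie et al. [6] remove the second coverage term through explicit pessimism. Golowich and Moitra [7] do so under linear Bellman completeness, and we borrow their idea of differentiating the completeness relation. Liu et al. [8] analyze the explicit penalty of conservative Q-learning. Nachum et al. [9] show that adding an initial-value penalty to a squared evaluation residual makes the optimal residual proportional to an occupancy ratio. Our preparatory Theorem 1 is a form of that duality for the control operator.

Suggala et al. [10] relate gradient descent paths to ridge paths. Kumar et al. [11] study implicit regularization of features in temporal-difference learning. Sun et al. [12] use reward shifts to induce conservative behavior. Hardness results related to Section 5 are known for optimistic linear bandits [13] and max-norm residual minimization [14]. To our knowledge, no earlier work identifies the policies along a residual descent trajectory or derives single-policy coverage from its unpenalized dynamics.

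## 3 Preliminaries

### 3.1 Markov decision problem

Consider a finite Markov decision process (MDP) with $n=|\mathcal S||\mathcal A|$ state-action pairs, reward vector $R\in\mathbb R^n$, transition matrix $P\in\mathbb R^{n\times|\mathcal S|}$, and discount $\gamma\in(0,1)$. Policies are stationary and may be stochastic. Write $(\Pi^\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$, and let $H^\pi(s)$ be the entropy of $\pi(\cdot|s)$. For $\lambda\ge0$, set

$$A_\pi=I-\gamma P\Pi^\pi,\qquad R^\pi=R+\gamma\lambda PH^\pi .$$

The Bellman operator is the max-norm $\gamma$-contraction given entrywise by

$$F_\lambda Q-Q=\max_\pi\{R^\pi-A_\pi Q\}.\tag{2}$$

The Boltzmann policy of $Q$ attains all these maxima when $\lambda>0$. Every greedy policy does so when $\lambda=0$.

Fix a distribution $\nu$ on state-action pairs. The occupancy distribution, normalized return, and optimal return are

$$\mu_\pi=(1-\gamma)A_\pi^{-\top}\nu,\qquad J(\pi)=\mu_\pi^\top R^\pi,\qquad J^*=\max_\pi J(\pi).$$

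### 3.2 Definitions and notation

Let $D$ be a diagonal matrix of probability weights, with $\langle x,y\rangle_D=x^\top Dy$. The choice $D=I/n$ gives the objectives of [1] up to a constant factor. Let $Q_\theta=\Phi\theta$, where $\Phi$ has $m\ge2$ columns and range $\mathcal F$.

**Assumption 1.** We have $\Phi=[\eta\mathbf 1,\ \Phi_0]$ with $\eta>0$ and $\nu^\top\Phi_0=0$. The matrix $\Sigma=\Phi^\top D\Phi$ is positive definite, and $F_\lambda\mathcal F\subseteq\mathcal F$.

The last condition is Bellman completeness. It holds in linear MDPs and in the *tabular case* $\mathcal F=\mathbb R^n$. The parametrization $\Phi=I$ corresponds to uniform $\nu$ and $\eta=n^{-1/2}$, after an orthogonal change of coordinates that leaves gradient dynamics unchanged.

Write $\theta=(b,w)$ and $h=(1-\gamma)\eta$. Define

$$\delta=F_\lambda Q_\theta-Q_\theta,\quad r=\|\delta\|_D,\quad f=\tfrac12r^2,\quad \bar\delta=\langle\mathbf 1,\delta\rangle_D,\quad g(\theta)=(1-\gamma)\nu^\top Q_\theta=hb.$$

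The coverage coefficient of a policy is

$$C(\pi)=\|\omega_\pi\|_D=\|\Phi^\top\mu_\pi\|_{\Sigma^{-1}},\qquad \omega_\pi=\Phi\Sigma^{-1}\Phi^\top\mu_\pi .$$

In the tabular case, $C(\pi)^2=\sum_{s,a}\mu_\pi(s,a)^2/D(s,a)$. Let $\pi^*$ have the smallest coefficient among maximizers of $J$, and put $C_*=C(\pi^*)$.

We next define the set $B(\theta)$ of active policies. For $\lambda>0$, it contains only the Boltzmann policy. For $\lambda=0$, it is the convex hull of the deterministic $\pi$ with $\theta\in\overline{\operatorname{int}S_\pi}$, where $S_\pi$ is the polyhedron on which $\pi$ is greedy. As in [1], the Clarke subdifferential satisfies

$$-\partial f(\theta)=\{(h\bar\delta,\ u):\ u=\Phi_0^\top A_\beta^\top D\delta,\ \beta\in B(\theta)\}.\tag{3}$$

For $\lambda=0$, this follows by taking the convex hull of limiting gradients off the null set $\bigcup_\pi\operatorname{bd}S_\pi$ [15, Theorem 2.5.1].

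Finally, choose $\sigma\in(0,1]$ such that

$$\|A_\beta\Phi_0v\|_D\ge\sigma\|v\|_2\qquad\text{for all }v,\ \theta,\text{ and }\beta\in B(\theta).$$

Such a number exists and does not depend on $\eta$ (Lemma A.2). The time-scale ratio is

$$\varepsilon=h^2/\sigma^2 .$$

Proofs are deferred to the Appendix.

## 4 The pessimistic path

### 4.1 Geometry

By (3), the mean $g$ moves slowly when $h$ is small. We therefore begin by minimizing $f$ with the mean fixed. Define

$$\rho(g)=\max_\pi\frac{J(\pi)-g}{C(\pi)},$$

which is positive exactly when $g<J^*$. Equivalently, $\max_\pi\{J(\pi)-\rho(g)C(\pi)\}=g$, and the two problems have the same maximizers.

**Theorem 1.** *Let Assumption 1 hold and let $g<J^*$. On $\{\theta:g(\theta)=g\}$, the objective $f$ has a unique minimizer. Its residual $d_g$ satisfies*

$$d_g=\rho(g)\,\omega_\pi/C(\pi)$$

*for every maximizer $\pi$ in the definition of $\rho(g)$. These maximizers share one coefficient $C_g\in[1,C_*]$, and $\rho'(g)=-1/C_g$. Every $\theta$ with $g(\theta)=g$ satisfies*

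$$\langle\delta,d_g\rangle_D\ge\rho(g)^2,\qquad \|\delta-d_g\|_D^2\le r^2-\rho(g)^2.\tag{4}$$

We call $g\mapsto d_g$ the *pessimistic path*.

### 4.2 Gradient flow and gradient descent

We treat two dynamics together.

* **Gradient flow**, for $\lambda\ge0$, is any locally absolutely continuous solution of $\dot\theta\in-\partial f(\theta)$. Global solutions exist because $\partial f$ is upper semicontinuous with compact convex values and linear growth [16]. At almost every time, the flow uses the minimum-norm subgradient (Lemma A.4).
* **Gradient descent**, for $\lambda>0$, is $\theta_{t+\alpha}=\theta_t-\alpha\nabla f(\theta_t)$ with $0<\alpha\le1/L$. Here $L=1+4\varphi^2+2\varphi^2r_0/\lambda$, and $\varphi$ is the largest Euclidean row norm of $\Phi_0$. Times and window lengths are multiples of $\alpha$, and each iterate has time measure $\alpha$.

In both cases, $\beta_t$ and $u_t$ are the policy and vector in (3) used at time $t$. We call $t$ *regular* if $\|u_t\|_2\le h\,r_t$. This condition can be checked during the run.

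Put $\underline J=J^*$ in the tabular case and $\underline J=\min_\pi J(\pi)$ otherwise.

**Theorem 2.** *Let Assumption 1 hold. Suppose that $g_0<\underline J$, that $K\ge\max\{1,\ r_0/(\underline J-g_0)\}$, and that*

$$\varepsilon\le\frac1{130K^3C_*^4}.$$

*Set $t_1=\sigma^{-2}\big(65K^2C_*^4+4\ln(1/\varepsilon)\big)$. Both dynamics have the following properties for $t\ge t_1$.*

**(a) Tracking.** *We have $g_t<J^*$ and*

$$\|\delta_t-d_{g_t}\|_D\le5\varepsilon\,\|d_{g_t}\|_D .$$

**(b) Policy.** *Inequality (1) holds at every regular time. In each window $[t,t+\ell)$ with $\ell\ge\sigma^{-2}$, the fraction of nonregular times is at most $50\varepsilon$. For gradient descent with $100\varepsilon<\alpha\sigma^2$, every time $t\ge t_1$ is regular.*

**(c) Speed.** *The mean $g_t$ increases to $J^*$, and $r_t\to0$. The increase of $g_t$ per unit time is*

$$(1+\zeta_t)\,h^2\rho(g_t)/C_{g_t},\qquad|\zeta_t|\le5\varepsilon C_* .$$

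*In particular, the flow satisfies $\frac d{dt}\ln\rho(g_t)=-(1+\zeta_t)h^2/C_{g_t}^2$.*

The error in (a) is relative, so the description remains accurate as the residual vanishes. The initial point need not be near the path.

The hypotheses can be met in every model satisfying Assumption 1. A sufficiently low constant $Q_0$ allows $K=2$. With $Q_0$ fixed, none of $K$, $C_*$, and $\sigma$ depends on $\eta$, so it remains to choose $\eta$ small. This amounts to lowering the learning rate of the intercept.

### 4.3 Tabular case

At long horizons, neither rescaling nor a special initialization is needed.

**Corollary 1.** *Fix $P$, $R$, positive weights $D$, and $\lambda\ge0$. Suppose that every policy has a single recurrent class and that the optimal average reward is positive. Take $\Phi=I$, uniform $\nu$, and $Q_0=0$. For all $\gamma$ sufficiently close to one, Theorem 2 applies with*

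$$\varepsilon=O((1-\gamma)^2),\qquad t_1=O\Big(\ln\frac1{1-\gamma}\Big).$$

*For SCBR descent with a fixed, sufficiently small step size, (1) holds at every iterate after $t_1$. Each subsequent halving of $J^*-g_t$ takes time $\Theta((1-\gamma)^{-2})$.*

Thus the burn-in is negligible compared with the time spent on the path.

For example, take one state, $R=(1,2)^\top$, uniform weights, and $\lambda=0$. As $\gamma\to1$, the ratio defining $\rho(g)$ tends to $\pi^\top(R-g\mathbf 1)/(\sqrt2\|\pi\|_2)$. For $g<1$, its maximizer is proportional to $(1-g,\,2-g)$. By (1), $\beta_t$ approaches this mixture at regular times with $g_t\le1/2$. Since $\beta_t$ is greedy, the two action values are then exactly tied, during a period of order $(1-\gamma)^{-2}$. For the hard maximum, the guarantee therefore concerns the mixture selected by the subgradient, rather than arbitrary tie-breaking.

### 4.4 Error bounds

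At an arbitrary parameter, the argument of [4] gives, for $\beta\in B(\theta)$,

$$J(\pi)-J(\beta)\le r\,[\,C(\pi)+C(\beta)\,].$$

Along the descent trajectory, (1) reverses the sign of the second term:

$$J(\pi)-J(\beta_t)\le r_t\,[\,C(\pi)-(1-\varepsilon)C(\beta_t)\,].\tag{5}$$

This sign protects the learned policy against model error. Let $J^\circ$ be the return in a second, true MDP, and suppose that

$$|J^\circ(\pi)-J(\pi)|\le r_\circ C(\pi)\quad\text{for all }\pi.\tag{6}$$

Condition (6) holds if the two MDPs differ only by a reward vector in $\mathcal F$ of norm at most $r_\circ$. In the tabular case it also covers transition error, by Cauchy–Schwarz and the identity

$$J^\circ(\pi)-J(\pi)=\mu_\pi^\top[R^\circ-R+\gamma(P^\circ-P)V^{\circ\pi}],$$

where $V^{\circ\pi}$ is the true state value at temperature $\lambda$.

**Corollary 2 (Early stopping).** *Assume the hypotheses of Theorem 2 and (6), with $0<r_\circ\le(J^*-g_0)/(6C_*)$. There is a regular time $t\ge t_1$ with $r_\circ/(1-\varepsilon)\le r_t\le2r_\circ$. At every such time,*

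$$J^\circ(\beta_t)\ \ge\ g_t\ \ge\ J^\circ(\pi)-3r_\circ C(\pi)\qquad\text{for all }\pi .$$

The upper bound on $r_\circ$ can be met by lowering $g_0$. The constants $\sigma$ and $C_*$ affect the required scaling and the running time, but the final bound involves only the comparator's coverage.

## 5 The optimistic side

Above $J^*$, the lower confidence bound becomes an upper confidence bound, and the landscape changes.

**Theorem 3.** *In the tabular case, for $g>J^*$, the minimum residual norm on $\{\theta:g(\theta)=g\}$ is the number $r$ satisfying*

$$\max_\pi\{J(\pi)+rC(\pi)\}=g.$$

*Moreover, take uniform $D$ and $\nu$, and consider CBR minimization over the $(n-1)$-dimensional feature space $\{Q:\mathbf 1^\top Q=0\}$. If $J^*>0$, this problem has a unique stationary point. On instances with $J^*<0$, computing its minimum is NP-hard, even with two actions, $\gamma=1/2$, and $R=-\mathbf 1$.*

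Thus removing one feature from the tabular representation can make the problem intractable. The threshold $J^*$ is also sharp for the dynamics.

**Proposition 1.** *Fix $c>1$ and $q\in(0,1)$. Take one state, $R=(1,0)^\top$, $D=\operatorname{diag}(1-q,q)$, $\Phi=I$, uniform $\nu$, and $\lambda=0$. As $\gamma\to1$, there are initial points with $g_0/J^*\to c$ whose flows satisfy*

$$J^*-J(\beta_t)=1-o(1),\qquad r_tC_*\le c\sqrt{q/(1-q)}+o(1)$$

*throughout $0\le t\le\ln c/(2q(1-\gamma)^2)$.*

Since $q$ is arbitrary, no constant multiple of $r_tC_*$ bounds the loss for such initializations.

## 6 Conclusion

From a low initialization with a slowly moving mean, Bellman residual descent follows the path of pessimistic policy optimization, and its residual norm sets the degree of pessimism. Our analysis uses exact residuals and Bellman completeness, and treats the hard maximum in continuous time. Sampled gradients and incomplete features remain open.

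# Appendix

Unmarked norms and inner products are weighted by $D$.

## A.1 Basic lemmas

**Lemma A.1.** *For every policy, $\langle\omega_\pi,\mathbf 1\rangle=1$ and $C(\pi)\ge1$. For every $\theta$,*

$$J(\pi)-g(\theta)\le\langle\omega_\pi,\delta\rangle\le rC(\pi).\tag{7}$$

*The first inequality is an equality when $\pi\in B(\theta)$.*

*Proof.* By definition, $\langle\omega_\pi,x\rangle=\mu_\pi^\top x$ for $x\in\mathcal F$. Taking $x=\mathbf 1$, which has norm one, proves the first two claims. Completeness gives $\delta\in\mathcal F$, so (2) yields

$$\langle\omega_\pi,\delta\rangle=\mu_\pi^\top\delta\ge\mu_\pi^\top(R^\pi-A_\pi Q_\theta)=J(\pi)-g(\theta),$$

with equality for active policies. Cauchy–Schwarz gives the remaining inequality. ∎

For $\beta\in B(\theta)$, we obtain the orthogonal decomposition

$$\delta=\xi\,\frac{\omega_\beta}{C(\beta)}+e,\qquad \xi=\frac{J(\beta)-g(\theta)}{C(\beta)}\le\rho(g(\theta)),\qquad \langle e,\omega_\beta\rangle=0.$$

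In particular,

$$r^2=\xi^2+\|e\|^2,\qquad\bar\delta=\xi/C(\beta)+\langle\mathbf 1,e\rangle.\tag{8}$$

**Lemma A.2.** *The constant $\sigma$ exists, and $\|u\|_2\ge\sigma\|e\|$.*

*Proof.* The map $\theta\mapsto\delta$ takes values in $\mathcal F$. Its derivative is $-A_\beta\Phi$, everywhere if $\lambda>0$ and on $\operatorname{int}S_\beta$ if $\lambda=0$. Taking convex combinations gives $A_\beta\mathcal F\subseteq\mathcal F$ for every active $\beta$.

We also have $\|A_\beta x\|_\infty\ge(1-\gamma)\|x\|_\infty$. Equivalence of norms on $\mathcal F$ now gives a uniform $\sigma>0$. Active policies depend only on $w$, so $\sigma$ does not depend on $\eta$.

Since $\mu_\beta^\top A_\beta\Phi_0=(1-\gamma)\nu^\top\Phi_0=0$, the range of $A_\beta\Phi_0$ lies in $\mathcal F\cap\omega_\beta^\perp$. Both spaces have dimension $m-1$, so they coincide. Write $e=A_\beta\Phi_0v$. Then

$$\|e\|^2=\langle e,\delta\rangle=v^\top u\le\|e\|\,\|u\|_2/\sigma .\qquad∎$$

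## A.2 The pessimistic path

*Proof of Theorem 1.* Let $Q_\lambda^*$ be the fixed point of $F_\lambda$. We have $\|\delta\|_\infty\ge(1-\gamma)\|Q_\theta-Q^*_\lambda\|_\infty$ and $\delta\in\mathcal F$, so $f$ is coercive. It therefore has a minimizer on the half-space $\{g(\theta)\le g\}$.

At this minimizer, $-\partial f$ meets the normal cone of the half-space [15, Section 2.4]. By (3), some active $\beta$ has $u=0$. Also $\bar\delta\ge0$, with equality if the constraint is inactive. Lemma A.2 and (8) give $e=0$ and $\xi=r$.

By (7), $rC_*\ge J^*-g>0$. Hence $\bar\delta>0$, the constraint is active, and $r=\xi\le\rho(g)$.

Conversely, let $\pi$ attain $\rho(g)$. For any $\theta$ with $g(\theta)=g$, (7) gives

$$\rho(g)\le\langle\omega_\pi/C(\pi),\delta\rangle\le r.\tag{9}$$

Thus the minimum residual norm is $\rho(g)$. Equality in Cauchy–Schwarz forces $\delta=\rho(g)\omega_\pi/C(\pi)$ at every minimizer. The residual determines $Q$, because $Q\mapsto F_\lambda Q-\delta$ is a contraction. This proves uniqueness.

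The identity $\langle\mathbf 1,d_g\rangle=\rho(g)/C(\pi)$ shows that all maximizers share one coefficient $C_g$. Comparing $J(\pi)-\rho(g)C_g\ge J^*-\rho(g)C_*$ gives $C_g\le C_*$.

The function $\rho$ is the maximum of a compact family of affine functions. Those attaining it at $g$ all have slope $-1/C_g$, so Danskin's theorem gives $\rho'(g)=-1/C_g$. Finally, (9) gives the first part of (4), and expanding the square gives the second. ∎

## A.3 Tracking the path

At a parameter with $g=g(\theta)<J^*$, abbreviate $\rho=\rho(g)$ and define

$$z=\sqrt{r^2/\rho^2-1},\qquad y=\frac{\|u\|_2}{\sigma\rho},\qquad p=\frac{\bar\delta}\rho,\qquad c=\frac1{C_g}\in\Big[\frac1{C_*},1\Big].$$

By (4) and the definition of $\rho$,

$$\|\delta-d_g\|\le\rho z,\qquad|p-c|\le z,\qquad \frac{J^*-g}{C_*}\le\rho\le J^*-g.\tag{10}$$

Let $\mathcal U=\{\theta:g<J^*,\ z\le1/(2C_*)\}$.

**Lemma A.3.** *If $g<\underline J$ or $\theta\in\mathcal U$, then $y\ge\min\{z,1\}$ for every active policy.*

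*Proof.* By Lemma A.2, it suffices to show $\|e\|\ge\rho\min\{z,1\}$. If $\xi\ge0$, then $\xi\le\rho$ and (8) give $\|e\|\ge\rho z$.

Suppose that $\xi<0$. If $\theta\in\mathcal U$, then

$$\|e\|\ge\langle\mathbf 1,e\rangle\ge\bar\delta\ge\rho(c-z)\ge\rho z .$$

Otherwise $J(\beta)<g<\underline J$, which is possible only in the tabular case. There $\omega_\beta=D^{-1}\mu_\beta$ and $d_g$ are entrywise nonnegative. Hence $\langle e,d_g\rangle\ge\langle\delta,d_g\rangle\ge\rho^2$, and $\|e\|\ge\rho$. ∎

For gradient descent, a dot will denote the increment divided by $\alpha$. Both dynamics then satisfy $\dot g=h^2\bar\delta$.

**Lemma A.4.** *The flow uses the minimum-norm subgradient almost everywhere, and*

$$\tfrac d{dt}r^2=-2\|u\|_2^2-2h^2\bar\delta^2.\tag{11}$$

*If $h\le1$, one step of gradient descent satisfies*

$$r_+^2\le r^2-\alpha\|u\|_2^2-2\alpha h^2\bar\delta^2+\alpha h^4\bar\delta^2.\tag{12}$$

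*Proof.* Fix a time $t>0$ at which $\theta$ and $\delta$ are differentiable and the inclusion holds. For any $\beta\in B(\theta_t)$, the function $t'\mapsto\delta_{t'}-R^\beta+A_\beta\Phi\theta_{t'}$ is entrywise nonnegative and vanishes at $t$. Thus $\dot\delta=-A_\beta\Phi\dot\theta$.

It follows that $\dot f=v^\top\dot\theta$ for every $v\in\partial f$. Taking $v=-\dot\theta$ gives (11). For general $v$, the identity $v^\top\dot\theta=-\|\dot\theta\|_2^2$ gives $\|v\|_2\ge\|\dot\theta\|_2$.

For (12), use the coordinates $(g,w)$, in which

$$\delta=F_\lambda(\Phi_0w)-\Phi_0w-g\mathbf 1,\qquad\nabla f=-(\bar\delta,u).$$

Each entry of $\delta$ has gradient norm at most $G=\sqrt{1+4\varphi^2}$ and Hessian norm at most $\varphi^2/\lambda$. Therefore $\|\nabla^2f\|_2\le G^2+\varphi^2r/\lambda$.

The step is $\alpha(h^2\bar\delta,u)$ and has length at most $\alpha Gr$. If $r\le r_0$, the residual norm along the step is at most $(1+\alpha G^2)r\le2r_0$, so the Hessian norm is at most $L$. Taylor's theorem and $\alpha L\le1$ give (12). In particular $r_+\le r$, which completes the induction. ∎

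**Lemma A.5.** *Suppose that $\varepsilon\le1/16$. On $\mathcal U$, both dynamics satisfy*

$$(z^2)^{\boldsymbol\cdot}\le\sigma^2\big(-\tfrac12y^2+8\varepsilon^2\big),\qquad \dot\rho\ge-\tfrac32h^2\rho.\tag{13}$$

*Proof.* On $\mathcal U$, Lemma A.3 and (10) give

$$y\ge z,\qquad z\le\tfrac12,\qquad0\le p\le\tfrac32,\qquad p(c-p)\le c(c-p)\le z.$$

For the flow, $\dot\rho=-h^2cp\rho$. Combining this with (11),

$$\tfrac d{dt}z^2=2\sigma^2\big\{-y^2+\varepsilon[p(c-p)+cpz^2]\big\}\le\sigma^2(-2y^2+4\varepsilon z)\le\sigma^2(-y^2+4\varepsilon^2).$$

For gradient descent, put $\kappa=\alpha\sigma^2\le1$. Convexity of $\rho$ gives $\rho_+\ge\rho(1-\kappa\varepsilon cp)>0$. This proves the second claim and shows that $g_+<J^*$.

Divide (12) by $\rho^2$, and use $\rho_+^2\ge\rho^2(1-2\kappa\varepsilon cp)$ and $\alpha h^4\le\kappa\varepsilon^2$. We obtain

$$
\begin{aligned}
(1-2\kappa\varepsilon cp)\,z_+^2&\le z^2-\kappa y^2+2\kappa\varepsilon p(c-p)+\kappa\varepsilon^2p^2\\
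&\le z^2-\tfrac34\kappa y^2+\tfrac{25}4\kappa\varepsilon^2,
\end{aligned}
$$

where the last step uses $2\varepsilon z\le y^2/4+4\varepsilon^2$. Since $(1-2\kappa\varepsilon cp)^{-1}\le1+4\kappa\varepsilon$ and $4\varepsilon z^2\le y^2/4$, it follows that

$$z_+^2\le z^2-\tfrac12\kappa y^2+8\kappa\varepsilon^2 .\qquad∎$$

*Proof of Theorem 2.* The hypotheses imply $h\le1$ and $\varepsilon\le1/16$. By Lemma A.4, $r_t$ is nonincreasing and

$$\int_0^\infty\|u_t\|_2^2\,dt\le r_0^2,\qquad|g_t-g_0|\le h^2r_0t.\tag{14}$$

**Reaching $\mathcal U$.** Put $\Delta=\underline J-g_0$ and $\tau=65K^2C_*^4/\sigma^2$. For $t\le\tau$, (14) gives $|g_t-g_0|\le\Delta/2$. Hence $g_t<\underline J$ and $\rho\ge\Delta/(2C_*)$.

If $z_t>1/(4C_*)$ throughout $[0,\tau]$, Lemma A.3 would give $\|u_t\|_2\ge\sigma\Delta/(8C_*^2)$ there. These times have measure at least $\tau$, so (14) would imply $r_0^2\ge\frac{65}{64}K^2\Delta^2$. This contradicts the choice of $K$. Thus $z_{t_0}\le1/(4C_*)$ at some time $t_0\le\tau$.

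**Part (a).** While the trajectory remains in $\mathcal U$, (13) and $y\ge z$ give

$$(z^2)^{\boldsymbol\cdot}\le-\tfrac12\sigma^2(z^2-16\varepsilon^2).$$

Since $4\varepsilon\le1/(4C_*)$, the bound $z\le1/(4C_*)$ persists. The second inequality in (13) keeps $\rho$ bounded away from zero on finite intervals. By continuity for the flow, or induction for descent, the trajectory never leaves $\mathcal U$. For $t\ge t_1$, therefore,

$$z_t^2\le e^{-\sigma^2(t-t_0)/2}+16\varepsilon^2\le17\varepsilon^2.$$

Now (10) proves (a).

**Part (b).** Integrating or summing (13) over a window of length $\ell\ge\sigma^{-2}$ gives

$$\int_t^{t+\ell}y^2\le34\varepsilon^2/\sigma^2+16\varepsilon^2\ell\le50\varepsilon^2\ell.$$

At a nonregular time, $\|u\|_2>hr\ge h\rho$, so $y^2>\varepsilon$. Such times occupy a fraction at most $50\varepsilon$. For descent, a window of $\lceil1/\kappa\rceil\le2/\kappa$ iterates contains at most $100\varepsilon/\kappa$ nonregular ones. It contains none when $100\varepsilon<\kappa$.

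At a regular time, Lemma A.2 gives $\|e\|\le\sqrt\varepsilon\,r\le2\sqrt\varepsilon\,\rho$. By (8) and (10),

$$\xi/C(\beta_t)\ge\rho\,(1/C_*-5\varepsilon-2\sqrt\varepsilon)>0.$$

Consequently $\xi=\sqrt{r^2-\|e\|^2}\ge(1-\varepsilon)r$. Since $J(\beta_t)-\xi C(\beta_t)=g_t$, this proves the first inequality in (1). The second is (7).

**Part (c).** We have $\dot g=h^2\rho p$ and $|p/c-1|\le5\varepsilon C_*$. This gives the stated speed, and $\rho'=-c$ gives the logarithmic formula. By (10),

$$\frac{h^2}{2C_*^2}(J^*-g)\le\dot g\le2h^2(J^*-g).\tag{15}$$

Thus $g_t\uparrow J^*$ and $r_t\le(1+5\varepsilon)\rho(g_t)\to0$. ∎

## A.4 Tabular case and early stopping

*Proof of Corollary 1.* The matrix $A_\pi$ is invertible for $\gamma<1$. At $\gamma=1$, the equation $A_\pi x=0$ makes $\Pi^\pi x$ a fixed vector of the unichain matrix $\Pi^\pi P$. That vector is constant, and so is $x=P\Pi^\pi x$.

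Hence $\|A_\pi x\|$ has a positive minimum over $\gamma\in[0,1]$, all policies, and Euclidean unit vectors $x$ with $\mathbf 1^\top x=0$. We may therefore choose $\sigma$ independently of $\gamma$, and $\varepsilon=(1-\gamma)^2/(n\sigma^2)$.

Next, $C_*\le(\min_iD_{ii})^{-1/2}$ and $r_0\le\|R\|_\infty+\lambda\ln|\mathcal A|$. Entropy is nonnegative, and each policy's normalized discounted reward converges to its average reward. Thus $\liminf_{\gamma\to1}J^*>0=g_0$. It follows that $K$ and $L$ are bounded as $\gamma\to1$. Theorem 2 and (15) give all the claims. ∎

*Proof of Corollary 2.* Let $t'$ be the first time at or after $t_1$. By (14),

$$g_{t'}-g_0\le\varepsilon K\Delta\big(65K^2C_*^4+4\ln(1/\varepsilon)+1\big)\le\Delta\Big(\frac12+\frac{4\ln(130K^3)+1}{130K^2}\Big)\le\frac23\Delta .$$

Hence $r_{t'}\ge(J^*-g_0)/(3C_*)\ge2r_\circ$. Let $t''\ge t'$ be the last time with residual norm at least $2r_\circ$. By Theorem 2(b), there is a regular time $t\in(t'',t''+3\sigma^{-2}]$. Using (13) and Theorem 2(a),

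$$2r_\circ\ge r_t\ge\Big(1-\frac92\varepsilon\Big)\rho(g_{t''})\ge\frac{1-9\varepsilon/2}{1+5\varepsilon}\,2r_\circ\ge\frac{r_\circ}{1-\varepsilon}.$$

At any regular time after $t_1$ with residual in this range, (1) and (6) give

$$J^\circ(\beta_t)\ge J(\beta_t)-r_\circ C(\beta_t)\ge g_t\ge J(\pi)-2r_\circ C(\pi)\ge J^\circ(\pi)-3r_\circ C(\pi).\qquad∎$$

## A.5 The optimistic side

*Proof of Theorem 3.* Let $r^+=\min_\pi(g-J(\pi))/C(\pi)$, attained at $\pi$. This number solves the stated equation. If $g(\theta)=g$ and $\beta$ is active, Lemma A.1 gives $g-J(\beta)\le rC(\beta)$. Hence $r\ge r^+$.

Conversely, set $x=-r^+\omega_\pi/C(\pi)$, and let $Q_\theta$ be the fixed point of $Q\mapsto F_\lambda Q-x$. Its residual is $x$. Applying Lemma A.1 to $\pi$ and to an active $\beta$ gives

$$g=J(\pi)+r^+C(\pi)\le g(\theta)\le J(\beta)+r^+C(\beta)\le g.$$

Thus $r^+$ is attained.

The constraint $\mathbf 1^\top Q=0$ means $g=0$. Suppose that $J^*>0$. A stationary point on this subspace has $u=0$ for some active policy. Lemma A.3 gives $z=0$, so the point is the unique minimizer in Theorem 1.

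For hardness, we reduce from maximum cut in cubic graphs, which is NP-hard [18]. Orient the edges of a cubic graph with $N$ vertices arbitrarily. The MDP has a source state, one state per vertex, and two absorbing states $(E,+)$ and $(E,-)$ per edge $E$. The actions are $+$ and $-$, and all rewards are $-1$.

* Both actions at the source lead to a uniformly random vertex.
* At a vertex, action $a$ selects a uniformly random incident edge $E$. It leads to $(E,a)$ if the vertex is the tail of $E$, and to $(E,-a)$ otherwise.

Here $J\equiv-1$. By the first part, the minimum of $r^2$ at $g=0$ is $1/(n\max_\pi\|\mu_\pi\|_2^2)$. Occupancies form the convex hull of those of deterministic policies [17, Section 6.9], so a deterministic policy attains this maximum.

Put $k=(1-\gamma)/n$ and $k'=2\gamma k/N$. For a deterministic policy, every unchosen action has occupancy $k$, as do both source actions. The chosen action at each vertex has occupancy $k+k'$.

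An absorbing state receives flow $(2k+jk')/3$ from vertices, where $j\in\{0,1,2\}$ counts the endpoints whose chosen actions point to it. Its chosen action therefore has occupancy $k_1+jk_2$, where $k_2=\gamma k'/(3(1-\gamma))>0$ and $k_1$ is independent of the policy.

The two absorbing states of an edge have counts $(1,1)$ if its endpoints choose the same action. Otherwise they have counts $(2,0)$ or $(0,2)$. Consequently,

$$\|\mu_\pi\|_2^2=k_3+2k_2^2\,\operatorname{cut}(\pi),$$

where $k_3$ is independent of $\pi$. For $\gamma=1/2$, all these constants are rational and computable in polynomial time. The minimum residual therefore determines the maximum cut. ∎

*Proof of Proposition 1.* Where action 2 is strictly greedy, the flow is

$$\dot Q=-A^\top DA\,\big(Q-(1,0)^\top\big),\qquad A=\begin{pmatrix}1&-\gamma\\0&1-\gamma\end{pmatrix}.$$

Testing with $(\gamma,1)^\top$ shows that the smallest eigenvalue $\chi$ of $A^\top DA$ satisfies $0<\chi\le q(1-\gamma)^2$. The first row of the eigenvalue equation gives an eigenvector $v=(v_1,1)^\top$ with

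$$v_1=\frac{\gamma}{1-\chi/(1-q)}=\gamma+O((1-\gamma)^2).$$

Consider $Q_t=(1,0)^\top+\frac{c}{1-\gamma}e^{-\chi t}v$. On the stated interval, $e^{-\chi t}\ge c^{-1/2}$. For $\gamma$ near one, therefore,

$$Q_t(2)-Q_t(1)=ce^{-\chi t}\big(1+O(1-\gamma)\big)-1>0.$$

So this curve is the flow, and $\beta_t$ selects action 2 throughout.

We have $g_0\to c$, $J^*\to1$, $J(\beta_t)\to0$, and $C_*\to(1-q)^{-1/2}$. Finally, $\delta_t=-ce^{-\chi t}(O(1-\gamma),1)^\top$, so $r_t\le c\sqrt q+o(1)$. ∎
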